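# Breakdown of the large connectivity expansion of the diluted spin glass at zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expansion of the free energy of a spin glass with Poissonian connectivity in inverse powers of the mean connectivity $z$. Boschi and Parisi gave evidence that the low temperature divergences of the first coefficient cancel under full replica symmetry breaking. We ask how far apart two models with the same first coefficient can be. For the binary model with connectivity $z$ and the Gaussian model with connectivity $3z$, we prove that the free energy difference is $O(z^{-2})$ at fixed temperature, but at least $cz^{-2}\min(\beta,\sqrt z)$. Hence the cancellation fails at second order, and the ground state energies differ by at least $cz^{-3/2}$. Matching more moments does not remove this term. For almost every symmetric bond distribution on $\{\pm1,\dots,\pm D\}$, $D\ge6$, the ground state energy has no expansion in integer powers of $1/z$.

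## 1. Introduction

The Viana–Bray model [1] is the finite connectivity counterpart of the Sherrington–Kirkpatrick (SK) model. Its free energy tends to the SK one as $z\to\infty$ [2], and similar limits hold for extremal cuts of sparse graphs [3]. The Mézard–Parisi formula for its free energy [4] and full replica symmetry breaking (RSB) in the SK model [5] have recently been proved. The formula is hard to evaluate, which motivates the expansion
$$f(z,\beta)\sim\sum_n f_n(\beta)z^{-n}.\tag{1}$$

With one or two steps of RSB, $f_1(\beta)$ diverges as $\beta\to\infty$ [6, 7]. Boschi and Parisi [8] found analytical and numerical evidence that the divergence disappears with infinitely many steps. They raised the possibility that (1) holds at zero temperature with coefficients $f_n(\infty)=\lim_{\beta\to\infty}f_n(\beta)$.

We test this possibility without computing any coefficient. The first correction is proportional to the kurtosis of the bonds [7]. It should therefore drop out of the difference between the binary model with connectivity $z$ and the Gaussian model with connectivity $3z$. We prove that
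$$c\,\frac{\min(\beta,\sqrt z)}{z^2}\le f^{B}(z,\beta)-f^{G}(3z,\beta)\le C\,\frac{\beta^5}{z^2}.\tag{2}$$
Thus the second coefficients cannot both stay bounded. A more general comparison gives a divergence of at least $\beta^{2n-3}$ at order $n$. It also shows that, for almost every distribution on $\{\pm1,\dots,\pm D\}$ with $D\ge6$, no choice of coefficients makes (1) true at $\beta=\infty$. No replica ansatz is used.

The cause is the pseudogap, that is, the linear vanishing of the density of local fields predicted for the SK model [9, 10, 11]. Most of the work consists in proving a form of it for the diluted model, down to the scale of one bond.

Several ingredients are borrowed. The Poisson interpolation is standard [2]. Our upper bound on small fields develops the stability heuristic of [10]. Conditioning the disorder on a Gibbs sample is a known device for Gaussian models (see [12] and its references), and Appendix B uses the switching method [13].

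In section 2 we write a difference of free energies as a weighted $L^2$ norm and bound it below by the number of small fields. In section 3 we estimate this number. In section 4 we combine the two results and state the theorems. Two lemmas are proved in the appendices.

## 2. Comparison of two random connectivity models

### 2.1. The general setting

Let $\nu$ be a finite symmetric measure on $\mathbb R\setminus\{0\}$ with finite second moment. Each pair among $N$ sites carries an independent Poisson process of bonds, whose values $J_e$ have intensity $z\nu/N$. Put
$$b=\frac\beta{\sqrt z},\qquad Z=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(b\sum_{e=ij}J_e\sigma_i\sigma_j\Big),\qquad f_\nu(z,\beta)=-\lim_{N\to\infty}\frac{\mathbb E\ln Z}{\beta N}.$$
The limit exists [2]. It is within $\beta^{-1}\ln2$ of the ground state energy $f_\nu(z,\infty)$. Multiple bonds have bounded expected number, so the Erdős–Rényi version has the same limit. We write $f^B$ and $f^G$ when $\nu$ is the uniform law on $\pm1$ and the standard Gaussian law, respectively.

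We denote Gibbs averages by $\langle\cdot\rangle$, and define the characteristic exponent of $\nu$ and the local field at site $i$ by
$$\psi_\nu(\omega)=\int(1-\cos a\omega)\,\nu(da),\qquad \lambda_i=\sum_{j}\sum_{e=ij}J_e\sigma_i\sigma_j .$$

### 2.2. Explicit computation of the difference

Delete any bonds between sites 1 and 2; there are some only with probability $O(1/N)$. Let $Z_0$ and $\langle\cdot\rangle_0$ refer to the system on the other sites. Let $Z_\pm=2Z_0e^{bY_\pm}$ be the partition function restricted to $\sigma_1\sigma_2=\pm1$. Then
$$Y_\pm=\frac1b\ln\Big\langle\cosh\Big(b\sum_e\varepsilon_e^\pm|J_e|\sigma_{j(e)}\Big)\Big\rangle_0\ \ge0 .$$
Here $e$ runs over the bonds leaving $\{1,2\}$, $j(e)$ is the outer end, and $\varepsilon^+_e$ is the sign of $J_e$. The sign $\varepsilon_e^-$ equals $\varepsilon_e^+$ or $-\varepsilon^+_e$ according as the inner end is 1 or 2.

Let $\mathcal F$ be generated by the smaller system and the list of pairs $(j(e),|J_e|)$. Given $\mathcal F$, the inner ends and the signs are independent and uniform. Hence **$Y_+$ and $Y_-$ are independent and identically distributed given $\mathcal F$**. Set
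$$\varphi(\omega)=\mathbb E[e^{i\omega Y_+/2}\mid\mathcal F],\qquad w(x)=\frac{\pi x/2}{\sinh(\pi x/2)}.$$

**Lemma 1.** *Let $\varphi_t$ correspond to $\nu_t=(1-t)\nu_0+t\nu_1$. For finite $\beta$,*
$$f_{\nu_0}-f_{\nu_1}=\lim_{N\to\infty}\frac{\sqrt z}{2\pi}\int_0^1\!dt\int_{\mathbb R}\frac{\psi_{\nu_1}(\omega)-\psi_{\nu_0}(\omega)}{\omega^2}\,w(\omega/b)\,\mathbb E|\varphi_t(\omega)|^2d\omega.\tag{3}$$
*In particular, $\psi_{\nu_1}\ge\psi_{\nu_0}$ implies $f_{\nu_1}\le f_{\nu_0}$.*

*Proof.* Differentiating the Poisson intensity gives
$$\frac d{dt}\frac{\mathbb E\ln Z}{\beta N}=\frac{\sqrt z}2\int\Phi\,d(\nu_1-\nu_0)+O(1/N),\qquad \Phi(a)=\frac1b\,\mathbb E\ln\frac{\cosh b(h+a)}{\cosh bh},$$
where $h=(Y_+-Y_-)/2$. The variable $h$ is symmetric and $\mathbb Ee^{i\omega h}=\mathbb E|\varphi_t(\omega)|^2$. Thus $\Phi(0)=\Phi'(0)=0$. Since $b\cosh^{-2}(bx)$ has Fourier transform $2w(\omega/b)$,
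$$\Phi''(a)=\frac1\pi\int\cos(a\omega)\,w(\omega/b)\,\mathbb E|\varphi_t(\omega)|^2d\omega .$$
Integrating twice gives (3). ∎

### 2.3. The contribution of small fields

The law of $Y_+$ vanishes on the negative axis. If it has enough mass near zero, its Fourier transform cannot decay quickly.

**Lemma 2.** *For every integer $n\ge1$ and every $L\ge2/b$,*
$$\int_{|\omega|\le2/L}\omega^{2n}\,\mathbb E|\varphi(\omega)|^2d\omega\ \ge\ c_nL^{-2n-1}\big(\mathbb E\langle e^{-2|\lambda_1|/L}\rangle\big)^2-o(1).$$

*Proof.* Let $P$ be the monic orthogonal polynomial of degree $n$ for the weight $(\sin y/y)^{2n+2}$, and put $g_0(y)=P(y)(\sin y/y)^{2n+2}$. The first $n$ moments of $g_0$, starting with order zero, vanish, and $|y|^ng_0$ is integrable. So $\hat g_0(\omega)=O(|\omega|^n)$. Also, $\hat g_0$ has compact support.

Take $y_0>0$ beyond the zeros of $P$. Then $g_0(y+y_0)+g_0(y+y_0+\pi/2)\ge c(1+y)^{-n-2}$ for $y\ge0$. After rescaling we obtain a function $g$ with
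$$g(y)\ge e^{-y}\quad(y\ge0),\qquad |\hat g(\omega)|\le C|\omega|^n\mathbf 1_{|\omega|\le1}.$$
Conditional independence, Fourier inversion and Cauchy–Schwarz give
$$\mathbb Ee^{-(Y_++Y_-)/L}\le\mathbb E\big(\mathbb E[g(Y_+/L)\mid\mathcal F]^2\big)\le CL^{2n+1}\int_{|\omega|\le2/L}\omega^{2n}\,\mathbb E|\varphi|^2d\omega .$$

On the other hand,
$$e^{-b(Y_++Y_-)/2}\ge\frac{2}{e^{bY_+}+e^{bY_-}}=\Big\langle\frac1{\cosh b\lambda_1\cosh b\lambda_2}\Big\rangle\ge\langle e^{-b(|\lambda_1|+|\lambda_2|)}\rangle .$$
Raise this to the power $2/(bL)\le1$ and use Jensen's inequality. Finally, symmetry between sites gives
$$\mathbb E\langle e^{-2(|\lambda_1|+|\lambda_2|)/L}\rangle\ge\big(\mathbb E\langle e^{-2|\lambda_1|/L}\rangle\big)^2-O(1/N).\qquad∎$$

## 3. Behaviour of the local fields at large $\beta$

In this section and in the appendices, $\nu\ne0$ has finitely many atoms, all at integers, with masses $\nu_a$. The largest atom is at $D$. Constants $c,C$ depend only on $D$ and on positive upper and lower bounds for the nonzero masses. "With high probability" (w.h.p.) refers to $N\to\infty$ with everything else fixed.

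We take $z\ge1$ and $1\le\beta<\infty$, and put
$$\ell_0=\max(1,1/b)\le\sqrt z .$$

**Proposition 3.** *Suppose that $f_\nu(z,\cdot)$ is differentiable at $\beta$, and let $s=\beta^2\partial_\beta f_\nu$ be the entropy. Then $s\le C\ell_0^2/z$. Moreover, in a Gibbs sample, w.h.p. at least $cN\ell_0^2/z$ sites have $|\lambda_i|\le C\ell_0$.*

The rest of the section proves this proposition.

### 3.1. The disorder seen from a Gibbs sample

Draw $\sigma$ from the Gibbs measure and replace each $J_e$ by $J_e\sigma_i\sigma_j$. The sample becomes the all-plus configuration, and $\lambda_i$ becomes the sum of the bonds at $i$.

Write $x^\pm=\max(\pm x,0)$. For a set $S$ of sites we use the following notation:

- $J(S)$ and $J^+(S)$ are the sums of $J_e$ and $J_e^+$ over the bonds inside $S$.
- $J(i,S)$ is the sum of the bonds from $i$ to $S$.
- $\lambda(S)$, $\lambda^+(S)$ and $d_a(S)$ are the sums over $i\in S$ of $\lambda_i$, of $\lambda_i^+$, and of the number $d_a(i)$ of bonds of value $a$ at $i$.
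- $\operatorname{cut}(S)=\lambda(S)-2J(S)$ is the sum of the bonds leaving $S$.

If $\mathbb P$ is the original Poisson law, the new bonds have law
$$d\hat{\mathbb P}=2^NW\,d\mathbb P,\qquad W=\Big(\sum_Se^{-2b\operatorname{cut}(S)}\Big)^{-1}.$$
The configuration with $S$ flipped has Gibbs weight $We^{-2b\operatorname{cut}(S)}$. **A change of the bonds that decreases no cut does not decrease $W$.** We combine this fact with Mecke's formula [14]: under $\mathbb P$, summing a functional over existing bonds has the same mean as inserting new bonds according to their intensity.

The Poisson Poincaré inequality gives $\operatorname{Var}\ln Z=O(N)$. By convexity and differentiability the energy per site also concentrates, so $W=e^{-Ns+o(N)}$ w.h.p. Since Gibbs weights are at most one, w.h.p.
$$\operatorname{cut}(S)\ge-\frac{Ns}{2b}-o(N)\quad\text{for all }S.\tag{4}$$
A second Gibbs sample also has weight $e^{-Ns+o(N)}$. So the set on which it differs from the first has cut $o(N)$.

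For fixed $\ell\ge1$ and $x\in[z^{-2},1]$, Bernstein's inequality gives w.h.p.
$$\sum_i|\lambda_i|\le CN\sqrt z,\tag{5}$$
$$\big|d_a(S)-z\nu_a|S|\big|\le CN\ell\qquad\text{for all }a\text{ and all }|S|\le\ell^2N/z,\tag{6}$$
$$\Big|\sum_a|a|\big(d_a(S)-z\nu_a|S|\big)\Big|\le CNx\sqrt{z\ln(e/x)}\qquad\text{for all }|S|\le xN.\tag{7}$$
For (5) and (6), use $\hat{\mathbb P}\le2^N\mathbb P$ and a union bound over the $2^N$ sign patterns or sets. The quantity in (7) does not depend on the signs of the bonds. There it suffices to take a union bound under $\mathbb P$ over at most $e^{Nx\ln(e/x)}$ sets.

If $\ell_0\ge c_0\sqrt z$, the proposition follows from (5) and $s\le\ln 2$. We therefore assume $\ell_0\le c_0\sqrt z$, where $c_0$ is a small constant chosen last.

**Conditioning on the field distribution.** We do not assume that the empirical law $\pi_N$ of the fields is self-averaging. By (5) it lies w.h.p. in a fixed compact subset of $\ell^1(\mathbb Z)$. Call $p=(p_k)$ a *profile* if it is in the support of a subsequential limit of the law of $\pi_N$, and write $F_x=\sum_{k\le x}p_k$. It is enough to prove our bounds for every profile.

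Given $p$, let $\mathbb Q$ have density proportional to $\exp(-\theta_N\|\pi_N-p\|_1)$ with respect to $\hat{\mathbb P}$, where $\theta_N\to\infty$. Along the subsequence, $\pi_N\to p$ in $\mathbb Q$-probability. The density is at most $e^{2\theta_N}$. We let $\theta_N\le\ln\ln N$ grow so slowly that the w.h.p. statements being used remain true under $\mathbb Q$.

W.h.p. all degrees are at most $\ln^2N$. Changing the bonds at one or two sites therefore changes the extra density by a factor $1+o(1)$, which we may ignore. The empirical moments of the degrees have variance $O(1/N)$ under $\hat{\mathbb P}$, and this supplies uniform integrability under $\mathbb Q$.

We also write $\mathbb Q$ for expectation. We pass to subsequences along which the averages below converge, and omit $o(1)$ terms. Reversing all the bonds at $i$ multiplies $W$ by $e^{-2b\lambda_i}$, so
$$p_{-k}=e^{-2bk}p_k.\tag{8}$$

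### 3.2. Two preliminary bounds

With a sufficiently large constant $K$, set
$$\ell_*=\max\{K\ell_0,(zs/b)^{1/3}\}.$$

**Lemma 4.** *Every profile satisfies $F_x\le Cx^2/z$ for all $x\ge\ell_*$.*

The proof is in Appendix A. Together with (8) and $b\ge1/\ell_*$, the lemma gives, for fixed $\ell\ge\ell_*$ and $\epsilon>0$, w.h.p.
$$\sum_ie^{-\epsilon\lambda_i^+/\ell}\le C_\epsilon\frac{\ell^2N}z,\qquad\sum_i\lambda_i^-\le C\frac{\ell^3N}z.\tag{9}$$

**Lemma 5.** *Fix $\ell\ge\ell_*$. W.h.p. every $S$ with $|S|\le\min(\ell^2N/z,N/2)$ satisfies*
$$J(S)\le\frac{\lambda^+(S)}8+C\frac{\ell^3N}z,\qquad J^+(S)\le\frac{\lambda^+(S)}8+C\frac{\ell^4N}z .$$

The proof is in Appendix B. For such sets, the identity $\lambda(S)=\operatorname{cut}(S)+2J(S)$ and (9) show that
$$\operatorname{cut}(S)=o(N)\quad\Longrightarrow\quad\lambda^+(S)\le C\ell^3N/z.\tag{10}$$

### 3.3. A balance equation

Draw further independent Gibbs samples $\tau^1,\tau^2,\dots$. Let $S_r$ be the smaller of the sets $\{\tau^r=1\}$ and $\{\tau^r=-1\}$. Let $M$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $e^{2bD}-1$, and put
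$$U=S_1\cup\dots\cup S_M.$$

Let $i,j$ be independent uniform sites, and let $q_{ij}$ be the Gibbs probability that $\tau_i\ne\tau_j$. Adding a bond of value $-a<0$ between them multiplies $W$ by
$$r_a=\frac1{1+(e^{2ba}-1)q_{ij}}\in[r_D,1].$$
By the choice of $M$, the number $1-r_D$ is the probability, given the bonds, that one of $S_1,\dots,S_M$ separates $i$ from $j$. This requires $i\in U$ or $j\in U$. Conversely, if $i\in U$, it happens for at least half of the sites $j$.

Mecke's formula gives
$$\mathbb Q[d_{-a}(i);\lambda_i\le k]=z\nu_a\,\mathbb Q[r_a;\lambda_i\le k+a].$$
We also have $2\sum_{a>0}a\,d_{-a}(i)=\sum_a|a|d_a(i)-\lambda_i$. Using (7), we obtain, for any $x\in[\max(F_k,z^{-2}),1]$,
$$\sum_{a>0}a\nu_a\mathbb Q[1-r_a;\lambda_i\le k+a]=\sum_{a>0}a\nu_a(F_{k+a}-F_k)+\frac1{2z}\sum_{m\le k}mp_m+O\Big(x\sqrt{\frac{\ln(e/x)}z}\Big).\tag{11}$$

The left side is at least $c\,\mathbb Q(i\in U,\lambda_i\le k)$. For $k\ge\ell_*$, the last two terms are at most $Ck/z$ by Lemma 4. Averaging over the integers $k\in[L,2L]$ telescopes the first term on the right. This gives the first of the following bounds; the second comes from $k=\infty$ and (5):
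$$\mathbb Q(i\in U,\lambda_i\le L)\le\frac{CL}z\quad(L\ge\ell_*),\qquad\mathbb Q(i\in U)\le\frac C{\sqrt z}.\tag{12}$$

Call the numbers $\ell_*,2\ell_*,4\ell_*,\dots$ *scales*. Say that $S$ has scale $\ell$ if $\ell^2N/z<|S|\le4\ell^2N/z$. By (10), there is a constant $C_2\ge1$ such that w.h.p.
$$S_r\text{ has scale }\ell\quad\Longrightarrow\quad\#\{i\in S_r:\lambda_i\le C_2\ell\}\ge\frac{\ell^2N}{2z}.\tag{13}$$
Comparing with (12) and summing over scales, we find for every scale $\ell$
$$\mathbb Q\big(|S_r|>\ell^2N/z\text{ for some }r\le M\big)\le C/\ell.\tag{14}$$

### 3.4. The entropy

We have $\mathbb Q(M\ge1)=1-e^{-2bD}\ge c/\ell_0$. So (14) gives $\mathbb Q(|S_1|>\ell^2N/z)\le1/2$ at some scale $\ell\le C\ell_*$.

By (10), with probability at least $1/3$ the set $S_1$ belongs to the family $\{S:\lambda^+(S)\le C\ell^3N/z\}$. By (9), this family has at most
$$e^{C\ell^2N/z}\prod_i(1+e^{-\lambda_i^+/\ell})\le e^{C'\ell^2N/z}$$
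members. Since $\tau^1$ has weight $e^{-Ns+o(N)}$ w.h.p., it follows that $s\le C\ell_*^2/z$. Then $zs/b\le C\ell_*^2\ell_0$, and the definition of $\ell_*$ yields
$$\ell_*\le C\ell_0,\qquad s\le C\ell_0^2/z .$$
This proves the first assertion of Proposition 3.

### 3.5. The lower bound

Let $\ell_1$ be the smallest scale with
$$F_{C_2\ell_1}\ge\ell_1^2/(2z).$$
By (5) it exists and $\ell_1\le\sqrt z$, provided $C_2$ is large and $c_0$ is small. By (13), w.h.p. no $S_r$ with $r\le M$ has a smaller scale.

Let $U_0$ be the union of those $S_r$, $r\le M$, with $|S_r|\le\ell_*^2N/z$. Put $u_0=\mathbb Q(i\in U_0)$. Since $\pi_N$ has a deterministic limit under $\mathbb Q$, (14) and (12) give
$$\mathbb Q(i\in U,\lambda_i\le k)\le u_0+CF_k/\ell_1,\qquad \mathbb Q(j\in U,\lambda_i\le k)\le CF_k/\ell_1 .$$

We now use (11) in the opposite direction. By (8), $\sum_{m\le k}mp_m\ge-\ell_0$. Fix a small $\epsilon>0$ and take $x=\min(1,F_k+\epsilon\ell_1^2/z)$, which is at least $z^{-2}$ when $c_0$ is small. With $\Gamma=\sqrt{\ln(e/\epsilon)}$, the error term in (11) is at most $C\Gamma x/\ell_1$. Hence the quantities
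$$G_k=F_k+\epsilon\ell_1^2/z+\ell_1(u_0+\ell_0/z)$$
satisfy $G_{k+D}-G_k\le C\Gamma G_{k+D}/\ell_1$ for all integers $k\ge0$.

If $\ell_1\ge2C\Gamma$, iteration up to $C_2\ell_1$ gives $\ell_1^2/(2z)\le e^{C'\Gamma}G_0$. Choose $\epsilon$ so that $\epsilon e^{C'\Gamma}\le1/4$. Since $F_0\le C\ell_0^2/z$, we conclude that
$$\ell_1\le C(\ell_0+zu_0).\tag{15}$$
This also holds trivially when $\ell_1<2C\Gamma$.

We claim that
$$F_{C\ell_0}\ge c\,\ell_0^2/z.\tag{16}$$
If $b\le1$, then $zu_0\le\ell_*^2\,\mathbb EM\le Cb\ell_0^2=C\ell_0$, and (15) proves the claim. If $b>1$, then $\ell_0=1$ and $\ell_*\le C$. Again (15) suffices unless $zu_0>4\ell_*^2$.

In this last case we use $\mathbb E[M;M>e^{4bD}]\le e^{-4bD}\mathbb EM^2\le2$. It shows that the event
$$M\le e^{4bD},\qquad|U_0|>\ell_*^2N/z$$
has probability at least $\ell_*^2/z$, which does not vanish with $N$. On this event, some of the sets forming $U_0$ have a union $V$ with $\ell_*^2N/z<|V|\le2\ell_*^2N/z$.

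For $i\in S_r$, the field at $i$ in the configuration $\tau^r$ is $\lambda_i^{(r)}=2J(i,S_r)-\lambda_i$. Therefore
$$\lambda^+(V)\le4J^+(V)+2D|V|+\sum_{r\le M}\sum_i(\lambda_i^{(r)}+2D)^- .$$
Each $\tau^r$ is a Gibbs sample. By Lemma 4 and (8), each inner sum is w.h.p. at most
$$\frac{CN}z\sum_{k>2D}k^3e^{-2bk}\le Ce^{-4bD}\frac Nz.$$
The second bound of Lemma 5 now gives $\lambda^+(V)\le CN/z$. So half of the sites of $V$ have field at most $C$, which proves (16).

Finally, (8) and Lemma 4 give $\sum_{k>R\ell_0}p_{-k}\le Ce^{-R}\ell_0^2/z$. For a large constant $R$, removing these fields loses at most half of the bound (16). Proposition 3 is proved. ∎

## 4. The expansion at $T=0$ and conclusions

**Theorem 6.** *Let $\nu_0,\nu_1$ be symmetric measures with finite support in $\mathbb Z\setminus\{0\}$. Suppose that $\psi_{\nu_1}-\psi_{\nu_0}$ is nonnegative and has a zero of order exactly $2n+2$ at the origin, with $n\ge2$. Then there are $c,C>0$ such that, for all $z\ge1$ and $\beta\in[1,\infty]$,*
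$$c\,\frac{\min(\beta,\sqrt z)^{2n-3}}{z^n}\le f_{\nu_0}(z,\beta)-f_{\nu_1}(z,\beta)\le C\min\Big(\frac{\beta^{2n+1}}{z^n},\ z^{-\frac32+\frac3{n+2}}\Big).$$

The hypothesis at the origin means that the moments of orders $2,4,\dots,2n$ agree and the next even one does not. At $\beta=\infty$ the lower bound is $cz^{-3/2}$ for every $n$. The upper bound shows that no exponent smaller than $3/2$ works for all $n$.

*Proof.* For $t\in[1/3,2/3]$, Proposition 3 applies to $\nu_t$ with uniform constants. By convexity and Fubini's theorem, for almost every $\beta$ its differentiability hypothesis holds for almost every $t$.

Take $L=C\ell_0$ with $C$ large. On $|\omega|\le2/L$ we then have $\psi_{\nu_1}-\psi_{\nu_0}\ge c\,\omega^{2n+2}$ and $w(\omega/b)\ge c$. The integrand in (3) is nonnegative. Fatou's lemma, Lemma 2 and Proposition 3 give
$$f_{\nu_0}-f_{\nu_1}\ge c\sqrt z\;\ell_0^{-2n-1}(\ell_0^2/z)^2=c\,z^{-n}\min(\beta,\sqrt z)^{2n-3}.$$
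By continuity this holds for all $\beta\in[1,\infty]$.

For the first upper bound, insert $|\varphi_t|\le1$ and $\psi_{\nu_1}-\psi_{\nu_0}\le C\omega^{2n+2}$ in (3). This gives $C\sqrt z\,b^{2n+1}=C\beta^{2n+1}z^{-n}$.

For the second, set $\beta_*=z^{n/(2n+4)}\le\sqrt z$. When $\beta\le\beta_*$, the first bound is at most $C\beta_*^{-3}$. By the entropy estimate, each free energy varies on $[\beta_*,\infty]$ by at most
$$C\int_{\beta_*}^\infty(\beta^{-2}+z^{-1})\,\beta^{-2}d\beta\le C\beta_*^{-3}.$$
Since $\beta_*^{-3}=z^{-3/2+3/(n+2)}$, the proof is complete. ∎

**Theorem 7.** *Inequality (2) holds with absolute constants $c,C>0$ for all $z\ge1$ and $\beta\in[2,\infty]$.*

*Proof.* The function $f^G(3z,\beta)$ is $f_\nu(z,\beta)$ with $\nu=3\mathcal N(0,1/3)$. The difference of the two characteristic exponents is
$$\Psi(\omega)=3(1-e^{-\omega^2/6})-(1-\cos\omega)=\omega^6/1080+O(\omega^8).$$
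Euler's product gives $\sin\omega<\omega e^{-\omega^2/6}$ on $(0,\pi]$, so $\Psi>0$ there. For $\omega\ge\pi$ we have $\Psi\ge3(1-e^{-\pi^2/6})-2>0$. Thus $\Psi$ is comparable to $\min(\omega^6,1)$, and the upper bound follows from (3) as before.

For the lower bound, take the symmetric measure with total masses $5t/2$, $1-t$ and $t/6$ on $\pm\frac12$, $\pm1$ and $\pm\frac32$. Its exponent is
$$1-\cos\omega+\tfrac{16}3\,t\sin^6(\omega/4).$$
For a small fixed $t>0$ this is below the Gaussian exponent. By Lemma 1, the free energy of this model is at least $f^G(3z,\beta)$. Now compare it with the binary model by Theorem 6 with $n=2$, after doubling all bonds and halving $\beta$. ∎

Suppose that (1) holds to second order at finite temperature for both models. Theorem 7 then gives
$$f_1^G(\beta)=3f_1^B(\beta),\qquad f_2^B(\beta)-\tfrac19f_2^G(\beta)\ge c\beta .$$
Moreover, the relation $f(z,\infty)=f_0(\infty)+f_1(\infty)/z+o(z^{-3/2})$ fails for at least one of the two. The next statement needs no assumption about finite temperature.

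**Theorem 8.** *Let $D\ge6$. For Lebesgue almost every symmetric probability law $\nu$ on $\{\pm1,\dots,\pm D\}$, there are no constants $a_0,a_1$ such that*
$$f_\nu(z,\infty)=a_0+\frac{a_1}z+o(z^{-3/2})\qquad(z\to\infty).\tag{17}$$

*Proof.* Write $\sin^{12}(\omega/2)=\sum_{a=1}^6\gamma_a(1-\cos a\omega)$. Identify unnormalized measures with points of $(0,\infty)^D$. Two distinct points on a line of direction $(\gamma_1,\dots,\gamma_6,0,\dots,0)$ satisfy the hypothesis of Theorem 6 with $n=5$. Their ground state energies therefore differ by an amount between $cz^{-3/2}$ and $Cz^{-15/14}$.

If both satisfied (17), the upper bound would force their coefficients to agree, contradicting the lower bound. So the Borel set of measures satisfying (17) meets each such line at most once, and it is null by Fubini's theorem. It is a cone, because $f_{r\nu}(z,\infty)=\sqrt r\,f_\nu(rz,\infty)$. Hence it is also null among probability laws. ∎

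The cancellation observed in [8] therefore does not extend to the higher orders in general. The divergences found here belong to the exact free energy, so they cannot be attributed to a finite number of RSB steps.

These results are compatible with a finite $f_1(\infty)$. They do not decide which of the binary and Gaussian models violates (1) at zero temperature, and they give no matching $O(z^{-3/2})$ bound for that pair.

## Appendix A. Proof of Lemma 4

Let $\ell$ maximize $F_\ell/\ell^2$ over $[\ell_*,\infty)$. Put $\delta=\ell^2/z$ and $A=\sum_kp_ke^{-k^+/\ell}$. By maximality,
$$F_\ell/e\le A\le CF_\ell,\qquad\sum_kp_kk^+e^{-k^+/\ell}\le C\ell A .$$
It suffices to bound $A/\delta$. Assuming this ratio is large, we construct a set that violates (4). We use constants $\alpha\in(0,1)$ and $R\ge4$, and assume that $K$ and $A/\delta$ are large in terms of $R$. The constants $C,C_1$ below do not depend on $\alpha$, $R$ or $K$.

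**The first set.** Put each site in $B$ independently with probability $x_i=(\delta/A)e^{-\lambda_i^+/\ell}$, and let $X_i=J(i,B)$. We add these marks to $\hat{\mathbb P}$ and define $\mathbb Q$ as in section 3.1, now using the joint empirical law of $(\lambda_i,X_i,\mathbf 1_{i\in B})$. By compactness, the limit point can be chosen with first marginal $p$. The law of large numbers gives $|B|/N\to\delta$ and $\mathbb Q\lambda(B)\le CN\delta\ell$.

The joint weight of the bonds and $B$ is $W\prod_{i\in B}x_i\prod_{i\notin B}(1-x_i)$. Raising a coupling by $a>0$ multiplies it by at least $e^{-am/\ell}$, where $m$ is the number of its ends in $B$. Lowering a coupling gives the corresponding upper bound. Mecke's formula yields
$$\frac{\mathbb QJ(B)}N\ge\frac{z\delta^2}2\sum_aa\nu_ae^{-2a/\ell}\ge-C\delta\ell .$$
Hence $\mathbb Q\operatorname{cut}(B)\le CN\delta\ell$.

**Sites made unstable by flipping $B$.** Fix $i$ and let $d\mathbb Q'=A^{-1}e^{-\lambda_i^+/\ell}d\mathbb Q$. Condition on $B\setminus\{i\}$ and on all bonds except those from $i$ to $B\setminus\{i\}$. This fixes $\lambda_i-X_i$.

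Relative to their Poisson law, the remaining bonds have density $e^{-2X_i/\ell}$ times a nondecreasing function of the couplings. Harris's inequality states that increasing functions of independent variables are nonnegatively correlated [15]. It follows that, conditionally, $X_i$ stochastically dominates a compound Poisson variable with jump intensities $\ell^2\nu_ae^{-2a/\ell}$.

That variable has mean $O(\ell)$ and variance comparable to $\ell^2$. Markov's and Chebyshev's inequalities give $\mathbb Q'(\lambda_i-X_i\le C\ell)\ge1/2$. Since $\ell\ge K$, the central limit theorem gives $X_i\ge2(R+C)\ell$ with conditional probability at least $e^{-C'R^2}$. On both events,
$$\eta_i:=\tfrac32X_i-\lambda_i^+\ge R\ell .$$
The probability $\delta$ that $i\in B$ is negligible when $A/\delta$ is large. So, for some $C_1\ge1$,
$$\mathbb Q(\eta_i\ge R\ell,\ i\notin B)\ge Ae^{-C_1R^2}.$$

**The second set.** Put
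$$\zeta=2C_1R/\ell\le1,\qquad y_i=\mathbf 1_{i\notin B}\min\{1,e^{\zeta(\eta_i-R\ell)}\},\qquad\bar y=\mathbb Qy_i\ge Ae^{-C_1R^2}.$$
Let $\xi_i=2X_i-\lambda_i^+$, so that $\eta_i=\frac34\xi_i-\frac14\lambda_i^+$. If $v=R\ell/2-\xi_i$ is positive, then
$$y_iv\le v\exp\big\{-\zeta\big(\tfrac58R\ell+\tfrac34v+\tfrac14\lambda_i^+\big)\big\}\le\ell\,e^{-C_1R^2}e^{-\lambda_i^+/\ell}.$$
The right side has mean at most $\ell\bar y$. Therefore $\mathbb Q[y_i\xi_i]\ge(R/2-1)\ell\bar y\ge R\ell\bar y/4$.

Put each site in $B'$ independently with probability $\alpha\delta y_i/\bar y$. This is at most one when $A/\delta$ is large. Raising a coupling between $i,j\notin B$ by $a$ multiplies $y_iy_j$ by at least $e^{-2\zeta a}$, and does not decrease the joint weight of the bonds and $B$. Since $N^{-1}\sum_iy_i\to\bar y$, Mecke's formula gives
$$\frac{\mathbb QJ(B')}N\ge\frac{z(\alpha\delta)^2}2\sum_aa\nu_ae^{-2\zeta a}\ge-C\alpha^2R\,\delta\ell .$$

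Finally, $\operatorname{cut}(B\cup B')\le\operatorname{cut}(B)-\sum_{i\in B'}\xi_i-2J(B')$. Thus
$$\mathbb Q\operatorname{cut}(B\cup B')\le N\delta\ell\,\big(C-\alpha R/4+C\alpha^2R\big).$$
Choosing $\alpha$ small and then $R$ large makes this at most $-N\delta\ell$. This contradicts (4), because $s/b\le\ell_*^3/z\le\delta\ell$. ∎

## Appendix B. Proof of Lemma 5

We work under $\hat{\mathbb P}$. Fix $S$ and an atom $a$ of $\nu$, and let $e_a$ count the bonds of value $a$ inside $S$. Put
$$\kappa=\frac{z\nu_a}N,\qquad\mu=\kappa|S|\le C\ell^2,\qquad m_a=\frac{\mu^2}{2\kappa},\qquad N'=N-|S|.$$
Choose $\epsilon$ with $\epsilon\sum_{a\in\operatorname{supp}\nu}|a|=1/8$.

Let $\mathcal E$ be the event that (6) holds for this $S$ and $a$, and that the first bound in (9) holds. If $a<0$, we also require that there are at most $N$ pairs of parallel bonds between $S$ and its complement. W.h.p. all these events hold simultaneously. For an integer $v\ge0$ set
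$$q(m)=\hat{\mathbb P}(\mathcal E,\ \lambda^+(S)=v,\ e_a=m).$$

For $u\notin S$, let $n_u$ count the bonds of value $a$ from $u$ to $S$. Their average is $\bar n=(d_a(S)-2e_a)/N'$. On $\mathcal E$ we have $\bar n\le\mu+C\ell$ if $e_a\ge m_a$, and $\bar n\ge\mu-C\ell$ if $e_a\le m_a$.

**Positive bonds.** Choose uniformly a bond $ij$ of value $a>0$ inside $S$. Choose $u\notin S$ with probability $\rho(u)\propto e^{-n_u/\ell}$. Replace $ij$ by two bonds $iu$ and $uj$ of value $a$.

No cut decreases, since a set separating $i$ from $j$ separates $u$ from one of them. Degrees and fields in $S$ are unchanged and $\lambda_u$ increases, so $\mathcal E$ is preserved. The old value of $\rho(u)$ is at most $e^{2/\ell}$ times the new one.

By Jensen's inequality, $\sum_ue^{-n_u/\ell}\ge N'e^{-\bar n/\ell}$. Hence $\rho\{n_u\ge\bar n+x\ell\}\le e^{-x}$, and so $\sum_u\rho(u)n_u^2\le(\bar n+2\ell)^2$.

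Mecke's formula converts the sum over these replacements into $\kappa^{-1}$ times a sum over paths $iuj$ in the new graph. At most $n_u^2/2$ such paths pass through $u$. For $m-1\ge m_a$ this gives
$$q(m)\le\frac{e^{2/\ell}(\mu+C\ell)^2}{2\kappa m}\,q(m-1)\le\frac{\mu^2+C\ell^3}{2\kappa m}\,q(m-1).$$

**Negative bonds.** Take a path $iuj$ of two bonds of value $a<0$, with $i\ne j$ in $S$ and $u\notin S$. Replace it by one bond $ij$ of value $a$. Again no cut decreases, the fields in $S$ are unchanged, and $\mathcal E$ is preserved.

When $e_a=m\le m_a$, the number of such paths is at least
$$N'\bar n(\bar n-1)/2-N\ge N'(\mu^2-C\ell^3)/2 .$$
There are $N'(m+1)$ choices for the inverse operation. Mecke's formula gives
$$(\mu^2-C\ell^3)\,q(m)\le2\kappa(m+1)\,q(m+1).$$

**The union bound.** Recall that $2\kappa m_a=\mu^2\le C\ell^4$. In both cases, once $\operatorname{sgn}(a)(m-m_a)\ge C\ell^3N/z$, each further step away from $m_a$ multiplies $q$ by at most $e^{-1/\ell}$. Summing over $m$ and $v$,
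$$\hat{\mathbb P}\Big(\mathcal E,\ \operatorname{sgn}(a)(e_a-m_a)>\epsilon\lambda^+(S)+(C+C')\frac{\ell^3N}z\Big)\le e^{1-C'\ell^2N/z}\,\hat{\mathbb E}\big[e^{-\epsilon\lambda^+(S)/\ell};\mathcal E\big].$$
Every event $\mathcal E$ includes the first bound in (9). So the last expectations sum over $S$ to at most $e^{C_\epsilon\ell^2N/z}$.

Taking $C'>C_\epsilon$, we find that w.h.p., for all $S$ and $a$,
$$\operatorname{sgn}(a)(e_a-m_a)\le\epsilon\lambda^+(S)+C\ell^3N/z .$$
Multiply by $|a|$ and sum over $a$. Since $m_a=m_{-a}$, this proves the bound on $J(S)$. Summing only over $a>0$, and using $m_a\le C\ell^4N/z$, proves the bound on $J^+(S)$. ∎
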